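# RANDOMIZED LIMITED-MEMORY PRECONDITIONERS THAT COMPETE WITH THE BEST LOW-RANK PRECONDITIONER ON SEQUENCES OF INDEFINITE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequences of nonsingular symmetric indefinite systems whose matrices arrive one at a time and are available only through products with vectors. Consecutive matrices need not be close. Suppose that an unknown positive definite preconditioner, equal to the identity plus a matrix of rank $h$ and with eigenvalues in $[e^{-\Lambda},e^{\Lambda}]$, gives every matrix a condition number at most $K$. We give a randomized method that knows only $h$, $\Lambda$, and $K$, runs MINRES with a limited-memory positive definite preconditioner, and corrects it with two Krylov vectors at a time. In exact arithmetic, its expected number of products is at most the sum of the classical condition-number bounds for the unknown preconditioner, times a prescribed factor arbitrarily close to one, plus a term independent of the number of systems. That term is $hK$ times a polynomial in $\Lambda$ and in the logarithms of the dimension and the accuracy. A lower bound for all randomized methods shows that the factor $hK$ is necessary. The method stores $O(h\Lambda^3)$ vectors. The bound extends to drifting preconditioners and to two-sided ones, definite or not, measured by singular values. The matrices may depend on earlier solutions, provided that the unknown preconditioner does not depend on future random draws.

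**Key words.** sequences of indefinite linear systems, Krylov-subspace methods, limited-memory preconditioning, matrix-vector complexity, geodesic convexity

**AMS subject classifications.** 65F08, 65F10, 90C06, 68W27

## 1. Introduction.

We are concerned with the sequence of linear systems

$$A_ix=b_i,\qquad i=1,\dots,N, \tag{1.1}$$

where each $A_i\in\mathbb R^{n\times n}$ is symmetric, nonsingular, and possibly indefinite. The matrix $A_i$ is known only through products with vectors, and each system must be solved before the next is revealed. Newton–Krylov methods for nonconvex and saddle-point problems produce sequences of this kind.

In this setting the preconditioner has to be learned from products. Al-Baali, Caliciotti, Fasano, and Roma [1] use a few Lanczos steps to build the AINV$\mathcal K$ preconditioners, which have the form

$$M=I-RR^T+R\,\mathcal T R^T. \tag{1.2}$$

Here $R$ has few orthonormal columns and $\mathcal T$ is positive definite even when the system is not. They prove that the preconditioned matrix has a number of prescribed eigenvalues. They rebuild $M$ for every Newton system, because information from an earlier Hessian can mislead.

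Other methods carry information from one system to the next. These include quasi-Newton preconditioners [2, 12, 13, 19], updated factorizations [9], and subspace recycling [23]. To our knowledge, their spectral guarantees in the indefinite case concern the matrix used in the construction, or matrices close to it. They do not compare the total work with that of the best preconditioner for the sequence.

Comparisons of that kind are known under convexity. Diagonal preconditioners can be learned during strongly convex minimization with a loss of a factor $\sqrt{2n}$ [17], or asymptotically without loss [10]. Nearly optimal structured preconditioners can be computed for one positive definite matrix [15]. The trace and determinant analysis of BFGS [6] also requires positive curvature. For explicitly given matrices, optimal two-sided scaling reduces to linear matrix inequalities [4], but a general preconditioner then involves of order $n^2$ unknowns.

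We ask the following question. *If some limited-memory preconditioner is good for a whole indefinite sequence, can a matrix-free method do as well without knowing it?* We show that it can, when quality is measured by the condition number. In particular, we

- construct preconditioners of the form (1.2) whose expected total cost matches the MINRES bound for the best identity-plus-rank-$h$ preconditioner with eigenvalues in a given range, up to a factor arbitrarily close to one and an additive term (Theorem 6.1);
- allow that benchmark to change with $i$, at a cost proportional to the distance it moves;
- show that indefinite and two-sided preconditioners cannot achieve a smaller condition number than positive definite ones (Proposition 4.1);
- prove that the additive term is optimal in the worst case up to logarithmic factors (Theorem 6.4).

Several ingredients are known. The logarithm of the condition number is convex along geodesics of the positive definite cone [8, 21]. Our potential argument follows the analysis of Riemannian subgradient methods [25] and the path-length bounds of online optimization [26]. Multiplicative preconditioner updates from random probes appear in [18], and random starting vectors for Krylov methods are analyzed in [16].

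The obstacle to a subgradient method is that it needs the eigenvalue nearest to zero. A polynomial filter that isolates this eigenvalue can be as expensive as solving the badly preconditioned system. Nor may another unwanted eigenvalue be used instead: in the indefinite case, correcting it can move the preconditioner away from the benchmark (Remark 5.2). We show that a Gaussian vector passed through any filter that is *monotone in the modulus of the eigenvalue* gives a valid correction on average. The degree of such a filter can be governed by the benchmark, however poor the current preconditioner is.

Section 2 collects preliminary facts, and section 3 defines the method. Section 4 compares positive definite and general preconditioners. Section 5 contains the spectral analysis of one correction. The upper and lower bounds on the cost are in section 6.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_M^2=v^TMv$. For $M\succ0$ and symmetric nonsingular $A$, $\kappa(MA)$ is the ratio of the largest to the smallest modulus of the eigenvalues of $MA$. The ratio of the extreme singular values of a matrix is denoted by $\kappa_2$. Arithmetic is exact, and logarithms are natural.

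## 2. Preliminaries.

Our benchmarks are taken from the class

$$\mathcal P(h,\Lambda)=\{P=P^T:\ \operatorname{rank}(P-I)\le h,\ \ e^{-\Lambda}I\preceq P\preceq e^{\Lambda}I\}.$$

For $h\ge n$ the rank condition is void.

### 2.1. Preconditioned MINRES.

Let $M\in\mathcal P(n,\Lambda)$ and $\kappa=\kappa(MA)$. Started from zero, MINRES [20] uses one product with $A$ per iteration and satisfies [14, Chapter 3]

$$\|b-Ax_{2j}\|_M\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^j\|b\|_M\le2e^{-2j/\kappa}\|b\|_M .$$

Given $0<\varepsilon<1$, we stop it as soon as

$$\|b-Ax\|_M\le\varepsilon e^{-\Lambda}\|b\|_M, \tag{2.1}$$

which implies $\|b-Ax\|\le\varepsilon\|b\|$. The number of iterations is then at most

$$\kappa(MA)\,\ell+2,\qquad \ell=\Lambda+\log(2/\varepsilon). \tag{2.2}$$

### 2.2. Definite and indefinite sequences.

If all the $A_i$ are positive definite and $\kappa(PA_i)\le K$, then $\kappa(A_1^{-1}A_i)\le K^2$. Thus any one matrix of the sequence supplies a reasonable preconditioner for all the others.

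The indefinite analogue of $A_1^{-1}$ is $|A_1|^{-1}$ [11, 24], and it has no such property. For $s>1$ let

$$E=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad F=\begin{bmatrix}s&0\\0&-1/s\end{bmatrix},\qquad A_1=E\oplus F,\qquad A_2=F\oplus E .$$

The matrix $P=\operatorname{diag}(1/s,s,1/s,s)$ gives $\kappa(PA_1)=\kappa(PA_2)=1$. However,

$$\kappa(|A_1|^{-1}A_2)=\kappa(|A_2|^{-1}A_1)=s^2,$$

which is no better than using no preconditioner.

The good preconditioners also fail to form a convex set. The matrix $P'=\operatorname{diag}(s,1/s,1/s,s)$ gives $\kappa(P'A_1)=1$, whereas the average of $P$ and $P'$ gives $(s+1/s)/2$.

### 2.3. Distances between preconditioners.

For $M,P\succ0$ define

$$\Phi(M,P)=\frac12\sum_j\log^2\lambda_j(M^{-1}P),\qquad d(M,P)=\sum_j\big|\log\lambda_j(M^{-1}P)\big| .$$

Both are symmetric in their arguments, and $d$ is a metric [3, Chapter 6]. Let $\operatorname{clip}(M)$ be obtained from $M$ by moving each eigenvalue to the nearest point of $[e^{-\Lambda},e^{\Lambda}]$. The next lemma records standard properties of this geometry, with the constants that we need.

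**Lemma 2.1.** *Let $M,P\succ0$ and $X=\log(M^{-1/2}PM^{-1/2})$.*

(i) *For every symmetric $V$,*

$$0\le\Phi(M^{1/2}e^VM^{1/2},P)-\Phi(M,P)+\operatorname{tr}(VX)\le\tfrac12\big(1+\|X\|+\|V\|\big)\|V\|_F^2 .$$

(ii) *If $P\in\mathcal P(n,\Lambda)$, then $\Phi(\operatorname{clip}(M),P)\le\Phi(M,P)$.*

(iii) *If $M,P'\in\mathcal P(n,\Lambda)$, then $\Phi(M,P')\le\Phi(M,P)+2\Lambda\,d(P,P')$.*

*Proof.* For (i), set $Q_s=e^{-sV/2}e^Xe^{-sV/2}$ and $X_s=\log Q_s$. Then

$$f(s):=\Phi(M^{1/2}e^{sV}M^{1/2},P)=\tfrac12\|X_s\|_F^2.$$

Since $Q_s'=-(VQ_s+Q_sV)/2$, we have $f'(s)=-\operatorname{tr}(VX_s)$. Work in an eigenbasis of $X_s$, with eigenvalues $x_j$. The divided-difference formula for the derivative of the logarithm gives

$$f''(s)=\sum_{j,k}V_{jk}^2\;\frac{x_j-x_k}{2}\coth\frac{x_j-x_k}{2},$$

where $y\coth y=1$ at $y=0$. Now $0\le y\coth y\le1+|y|$, and $\|X_s\|\le\|X\|+\|V\|$ for $0\le s\le1$. Taylor's formula proves (i).

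For (ii), let $\bar M=\operatorname{clip}(M)$, $V=\log M-\log\bar M$, and $\bar X=\log(\bar M^{-1/2}P\bar M^{-1/2})$. By (i) at $\bar M$, it suffices to show that $\operatorname{tr}(V\bar X)\le0$. Let $u$ be a unit eigenvector of $M$, and hence of $V$. If its eigenvalue for $V$ is positive, then $\bar Mu=e^\Lambda u$, and Jensen's inequality gives

$$u^T\bar Xu\le\log(u^Te^{\bar X}u)=\log(e^{-\Lambda}u^TPu)\le0 .$$

If that eigenvalue is negative, then likewise $-u^T\bar Xu\le\log(e^{-\Lambda}u^TP^{-1}u)\le0$. Summing over an eigenbasis proves (ii).

For (iii), apply the left inequality of (i) at $P'$, with

$$V=\log(P'^{-1/2}PP'^{-1/2}),\qquad X'=\log(P'^{-1/2}MP'^{-1/2}).$$

It gives $\Phi(P',M)\le\Phi(P,M)+\operatorname{tr}(VX')$. The trace norm of $V$ is $d(P,P')$, and $\|X'\|\le2\Lambda$. ∎

## 3. A class of self-correcting preconditioners.

The method takes as input $h\ge1$, $\Lambda\ge1$, $K\ge1$, the tolerance $\varepsilon$, and a number $0<\gamma\le1/7$. It is analyzed under the following assumption.

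*Assumption* 3.1. The matrices $A_i$ are symmetric and nonsingular, and there are $P_i\in\mathcal P(h,\Lambda)$ with $\kappa(P_iA_i)\le K$ for all $i$. The triple $(A_i,b_i,P_i)$ may depend on everything computed for the first $i-1$ systems, but not on random numbers drawn later. We set $P_0=I$.

The method does not know the $P_i$. If the sequence (1.1) is fixed in advance, they may be chosen with full hindsight. In a Newton method, a constant $P_i=P$ is allowed whenever it works for all the Hessians that the method can meet.

With $\ell$ as in (2.2), set

$$\eta=\frac{\gamma}{4\Lambda},\quad \delta=\frac{\gamma}{20\Lambda},\quad L=\log\frac{2\sqrt n}{\delta^2},\quad \tau=11K\Big(1+\frac{4L}{\gamma^2\ell}\Big),\quad r=\Big\lceil\frac{2h\Lambda^3}{\gamma^2}\Big\rceil . \tag{3.1}$$

Let $C_q$ be the Chebyshev polynomial of degree $q$.

**Algorithm 3.2.** Set $M=I$ and $\nu=0$. For $i=1,\dots,N$, repeat the following *cycle* until one has been completed in which (2.1) was met.

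1. *Solve.* Run MINRES on $A_ix=b_i$ from zero with preconditioner $M$, until (2.1) holds or $\lceil10K\ell\rceil+2$ iterations have been done. If $j$ iterations were used, set $t=\max\{1,(j-2)/\ell\}$.

2. *Correct.* With probability $t/\tau$, do the following. Let $B=M^{1/2}A_iM^{1/2}$, and draw independent standard Gaussian vectors $g_+,g_-$.

   (a) With $k=\lceil L/\gamma\rceil$, compute $v_+=B^kg_+/\|B^kg_+\|$. Set $\beta=e^{2\gamma}\|Bv_+\|$ and $a=e^\gamma\beta/t$.

   (b) With $q=\lceil tL/\sqrt\gamma\,\rceil$ and $\varphi(\lambda)=C_q\big(1+(a^2-\lambda^2)/\beta^2\big)$, compute $v_-=\varphi(B)g_-/\|\varphi(B)g_-\|$. If $\varphi(B)g_-=0$, take any unit vector.

   (c) Increase $\nu$ by one, and set
   $$M\leftarrow\operatorname{clip}\Big(M^{1/2}\exp\big(\eta\,(v_-v_-^T-v_+v_+^T)\big)M^{1/2}\Big). \tag{3.2}$$

3. *Release memory.* If $\nu=r$, set $M=I$ and $\nu=0$.

By (2.2) and the limit on the iterations, every cycle has

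$$1\le t\le\min\{\kappa(MA_i),\,11K\}. \tag{3.3}$$

In particular $t/\tau\le1$. A slow solve thus certifies a large condition number and makes a correction more likely. The correction damps a direction associated with large eigenvalues and amplifies one associated with small eigenvalues. It ignores their signs, and $M$ always remains in $\mathcal P(n,\Lambda)$.

## 4. Relation between positive definite and general preconditioners.

The AINV$\mathcal K$ preconditioners are positive definite, while those of [12] may be indefinite. In terms of the condition number, nothing is lost by requiring definiteness, even for a whole family of matrices. The argument is a matrix form of the interpolation of norms used for saddle-point problems in [27].

**Proposition 4.1.** *Let $S_1,S_2$ be nonsingular. There is $P\succ0$, depending only on $S_1$ and $S_2$, such that*

$$\kappa(PA)\le\kappa_2(S_1AS_2)\quad\text{for every symmetric nonsingular }A .$$

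*Suppose in addition that the singular values of $S_1$ and $S_2$ lie in $[e^{-\Lambda/2},e^{\Lambda/2}]$, and that either $h\ge n$ or both $S_1-I$ and $S_2-I$ have rank at most $h/4$. Then $P\in\mathcal P(h,\Lambda)$.*

*Proof.* Let $G=S_1^TS_1$, $H=S_2S_2^T$, and $D=G^{-1/2}HG^{-1/2}$. Take $P=G^{1/2}D^{1/2}G^{1/2}$, the geometric mean of $G$ and $H$. Then $PA$ has the same eigenvalues as $G^{1/2}A\,G^{1/2}D^{1/2}$.

Since $(G^{1/2}D^{1/2})(G^{1/2}D^{1/2})^T=H$, there are orthogonal $O_1,O_2$ with $G^{1/2}=O_1S_1$ and $G^{1/2}D^{1/2}=S_2O_2$. Hence $PA$ has the eigenvalues of $O_1S_1AS_2O_2$. Their moduli lie between the extreme singular values of $S_1AS_2$.

Under the additional hypotheses, $G$ and $H$ lie between $e^{-\Lambda}I$ and $e^\Lambda I$. So does $P$, by monotonicity of the geometric mean [3, Chapter 4]. In the low-rank case, $G-I$ and $H-I$ have rank at most $h/2$. Both $G$ and $H$, and therefore $P$, then act as the identity on a common subspace of codimension at most $h$. ∎

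## 5. Spectral properties of the correction.

Throughout this section, $A$ is symmetric and nonsingular and $M,P\in\mathcal P(n,\Lambda)$. We put

$$B=M^{1/2}AM^{1/2},\qquad X=\log(M^{-1/2}PM^{-1/2}),$$

so that $\|X\|\le2\Lambda$. Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $B$, with eigenvalues $\lambda_j$ ordered so that $\sigma_j=|\lambda_j|$ is nonincreasing. Let $\sigma_1^*\ge\dots\ge\sigma_n^*$ be the singular values of $e^{X/2}Be^{X/2}$. This symmetric matrix is similar to $PA$, so $\sigma_1^*/\sigma_n^*=\kappa(PA)$.

The first lemma describes what the eigenvectors of $B$ reveal about the unknown matrix $X$.

**Lemma 5.1.** *Let $y_j=\log\sigma_j+u_j^TXu_j$, and let $p$ be a probability vector. If $p$ is nonincreasing, then $\sum_jp_jy_j\le\log\sigma_1^*$. If $p$ is nondecreasing, then $\sum_jp_jy_j\ge\log\sigma_n^*$.*

*Proof.* Fix $m\le n$, and let $B(z)=e^{zX/2}Be^{zX/2}$ for complex $z$. The $m$th exterior power $\wedge^mB(z)$ is an entire function of $z$. Its norm is the product of the $m$ largest singular values of $B(z)$. That norm depends only on $\operatorname{Re}z$, because $e^{zX/2}$ is unitary for imaginary $z$. By the three-lines theorem, $g(s)=\log\|\wedge^mB(s)\|$ is convex on $\mathbb R$.

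Let $U=[u_1\cdots u_m]$ and, near $s=0$, let $f(s)=\log|\det(U^TB(s)U)|$. Then $f\le g$ and $f(0)=g(0)$. Since the columns of $U$ are eigenvectors, $f'(0)=\operatorname{tr}(U^TXU)$. Convexity gives $g(1)\ge g(0)+f'(0)$, that is,

$$\sum_{j\le m}y_j\le\sum_{j\le m}\log\sigma_j^* .$$

For $m=n$ equality holds, by taking determinants. Therefore the average of the $y_j$ over any initial segment of indices is at most $\log\sigma_1^*$. Their average over any final segment is at least $\log\sigma_n^*$. Finally, a nonincreasing probability vector is a mixture of uniform distributions on initial segments, and a nondecreasing one is a mixture of those on final segments. ∎

*Remark* 5.2. If $B\succ0$, operator monotonicity of the logarithm places every $y_j$ in $[\log\sigma_n^*,\log\sigma_1^*]$. In the indefinite case this fails, so the monotonicity of $p$ cannot be dropped. Take

$$B=\begin{bmatrix}8&0\\0&-2\end{bmatrix},\qquad e^X=|B|^{-1/2}\begin{bmatrix}\cosh s&\sinh s\\ \sinh s&\cosh s\end{bmatrix}|B|^{-1/2}.$$

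Then $\sigma_1^*=\sigma_2^*=1$. As $s\to\infty$, the eigenvalues of $X$ are $\pm s+O(1)$, and its leading eigenvector tends to $(1,2)^T/\sqrt5$. Hence $u_2^TXu_2\sim3s/5$. The eigenvalue $-2$ is too large in modulus, yet by Lemma 2.1(i), damping its exact eigenvector increases the distance to $P$.

Filtered Gaussian vectors provide the monotone weights that Lemma 5.1 requires.

**Lemma 5.3.** *Let $g$ be a standard Gaussian vector, let $\psi$ be a real function, and set $\psi_j=|\psi(\lambda_j)|$ and $v=\psi(B)g/\|\psi(B)g\|$.*

(i) *Suppose that $\psi_1\ge\dots\ge\psi_m>0$ and that $\psi_j\le2e^{-L}\psi_1$ for $j>m$. Then*

$$\mathbb E\,v^TXv\le\log(\sigma_1^*/\sigma_m)+8\Lambda\delta .$$

*Moreover, with probability at least $1-\delta$, the distance from $v$ to $\operatorname{span}\{u_1,\dots,u_m\}$ is at most $\delta$.*

(ii) *Suppose that $0<\psi_m\le\dots\le\psi_n$ and that $\psi_j\le2e^{-L}\psi_n$ for $j<m$. Then*

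$$\mathbb E\,v^TXv\ge\log(\sigma_n^*/\sigma_m)-8\Lambda\delta .$$

*Proof.* We prove (i). Item (ii) follows in the same way, with the order reversed.

Write $g_j=u_j^Tg$. Let $w$ be the normalized projection of $v$ onto $\operatorname{span}\{u_1,\dots,u_m\}$, and let $\alpha$ be the angle between $v$ and $w$. Since $2e^{-L}=\delta^2/\sqrt n$,

$$\sin\alpha\le\frac{\delta^2\|g\|}{\sqrt n\,|g_1|}.$$

A coordinate of a uniformly distributed unit vector has modulus below $\delta/\sqrt n$ with probability at most $\delta$. Thus $\sin\alpha\le\delta$ with probability at least $1-\delta$, and $\mathbb E\sin\alpha\le2\delta$. The trace norm of $vv^T-ww^T$ is $2\sin\alpha$, so

$$\mathbb E\,|v^TXv-w^TXw|\le4\delta\|X\|\le8\Lambda\delta . \tag{5.1}$$

The law of $w$ is invariant under a change of sign of any coordinate $u_j^Tw$. Hence $\mathbb E\,ww^T=\sum_{j\le m}p_ju_ju_j^T$ for a probability vector $p$.

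We claim that $p$ is nonincreasing. Let $j<j'\le m$, and let $Z$ be the sum of $\psi_l^2g_l^2$ over the remaining indices $l\le m$. Exchanging $g_j$ and $g_{j'}$ gives

$$p_{j'}=\mathbb E\,\frac{\psi_{j'}^2g_j^2}{\psi_{j'}^2g_j^2+\psi_j^2g_{j'}^2+Z}\le\mathbb E\,\frac{\psi_j^2g_j^2}{\psi_j^2g_j^2+\psi_{j'}^2g_{j'}^2+Z}=p_j ,$$

where the inequality holds pointwise. By Lemma 5.1,

$$\mathbb E\,w^TXw\le\log\sigma_1^*-\sum_{j\le m}p_j\log\sigma_j\le\log(\sigma_1^*/\sigma_m).$$

Combining this with (5.1) proves (i). ∎

We can now estimate the effect of one correction.

**Proposition 5.4.** *Let $1\le t\le\kappa(MA)$, and let $M^+$ be produced by steps* 2(a)–(c) *of Algorithm 3.2, applied to $A$. These steps use at most $4tL/\gamma$ products with $A$, and*

$$\mathbb E\,\Phi(M^+,P)\le\Phi(M,P)-\eta\Big(\log\frac{t}{\kappa(PA)}-6\gamma\Big). \tag{5.2}$$

*Proof.* The number of products is $k+1+2q\le3tL/\gamma+4\le4tL/\gamma$.

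For $v_+$, apply Lemma 5.3(i) with $\psi(\lambda)=\lambda^k$, taking for $m$ the last index with $\sigma_m\ge e^{-\gamma}\sigma_1$. The hypothesis holds because $k\gamma\ge L$. We obtain

$$\mathbb E\,v_+^TXv_+\le\log(\sigma_1^*/\sigma_1)+\gamma+8\Lambda\delta . \tag{5.3}$$

With probability at least $1-\delta$ we also have

$$\|Bv_+\|\ge e^{-\gamma}\sigma_1\sqrt{1-\delta^2}\ge e^{-2\gamma}\sigma_1,$$

and hence $\beta\ge\sigma_1$. In all cases $\beta\le e^{2\gamma}\sigma_1$, so $a\le e^{3\gamma}\sigma_1/t$.

For $v_-$, condition on a value of $g_+$ with $\beta\ge\sigma_1$. If $\sigma_j\ge a$, the argument of $C_q$ lies in $[0,1]$, so $|\varphi(\lambda_j)|\le1$. On $|\lambda|<a$, the function $\varphi$ is positive and decreases with $|\lambda|$. Since $\sigma_n\le\sigma_1/t\le\beta/t<a$,

$$\varphi(\lambda_n)\ge C_q\big(1+2\gamma/t^2\big)\ge\tfrac12\big(1+2\sqrt\gamma/t\big)^q\ge\tfrac12e^{q\sqrt\gamma/t}\ge\tfrac12e^L .$$

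Lemma 5.3(ii) therefore applies, with $m$ the first index such that $\sigma_m<a$. The conditional expectation of $v_-^TXv_-$ is at least

$$c_0=\log(t\sigma_n^*/\sigma_1)-3\gamma-8\Lambda\delta .$$

We always have $|v_-^TXv_-|\le2\Lambda$, and in particular $c_0\le2\Lambda$. The event $\beta<\sigma_1$ has probability at most $\delta$, so

$$\mathbb E\,v_-^TXv_-\ge c_0-4\Lambda\delta . \tag{5.4}$$

Let $V=v_-v_-^T-v_+v_+^T$. From (5.3), (5.4), and $20\Lambda\delta=\gamma$,

$$\mathbb E\operatorname{tr}(VX)\ge\log\frac{t}{\kappa(PA)}-5\gamma .$$

Since $\|V\|\le1$ and $\|V\|_F^2\le2$, Lemma 2.1(i) for $\eta V$ and Lemma 2.1(ii) give

$$\Phi(M^+,P)\le\Phi(M,P)-\eta\operatorname{tr}(VX)+(1+2\Lambda+\eta)\eta^2 .$$

The last term is at most $4\Lambda\eta^2=\eta\gamma$. Taking expectations proves (5.2). ∎

The estimate uses only the lower bound $t$ on $\kappa(MA)$. Eigenvalues much closer to zero than $\sigma_1/t$ never have to be separated from one another.

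## 6. Storage and computational cost.

Each correction (3.2) enlarges the range of $M-I$ by at most the two directions $v_\pm$. Thus $M$ has the form (1.2), where $R$ has $m\le\min\{n,2r\}$ columns. The matrix $M^{1/2}$ has the same form, with $\mathcal T^{1/2}$ in place of $\mathcal T$. Applying either matrix to a vector costs $O(nm)$ operations, and (3.2) costs $O(nm+m^3)$.

Our main result bounds the number of products with the $A_i$. Put

$$\Gamma=\frac{101\,K\Lambda^2}{\gamma}\Big(\ell+\frac{4L}{\gamma^2}\Big).$$

For fixed $\gamma$, we have $\Gamma=O\big(K\Lambda^2(\Lambda+\log(n/\varepsilon))\big)$.

**Theorem 6.1.** *Suppose that Assumption 3.1 holds. With probability one, Algorithm 3.2 returns vectors $x_i$ with $\|b_i-A_ix_i\|\le\varepsilon\|b_i\|$ for $i=1,\dots,N$. Its preconditioners are positive definite and of the form (1.2), with at most $2\lceil2h\Lambda^3/\gamma^2\rceil$ columns in $R$. The total number $W$ of matrix-vector products satisfies*

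$$\mathbb E\,W\le\mathbb E\left[\sum_{i=1}^N\big(e^{8\gamma}\kappa(P_iA_i)\,\ell+2\big)+\Gamma\sum_{i=1}^Nd(P_{i-1},P_i)\right]. \tag{6.1}$$

*If $P_1=\dots=P_N$, the second term is at most $\Gamma h\Lambda$, for every $N$.*

*Proof.* While system $i$ is being processed, define

$$\Psi=\Phi(M,P_i)+\eta\gamma\nu,\qquad c=e^{7\gamma}\kappa(P_iA_i),\qquad \mu=(1+\gamma)\ell\tau/\eta .$$

Then $\Psi\ge0$, and $c\le eK$. Before the first system, with $P_0=I$, we have $\Psi=0$. We examine the three ways in which $\Psi$ changes.

*A new system.* By Lemma 2.1(iii), passing from $P_{i-1}$ to $P_i$ increases $\mu\Psi$ by at most $2\Lambda\mu\,d(P_{i-1},P_i)$. From (3.1),

$$2\Lambda\mu=\frac{88(1+\gamma)K\Lambda^2}{\gamma}\Big(\ell+\frac{4L}{\gamma^2}\Big)\le\Gamma .$$

*A release of memory.* Just before a release, $\Psi\ge\eta\gamma r\ge h\Lambda^2/2$. Just after it, $\Psi=\Phi(I,P_i)\le h\Lambda^2/2$. So step 3 never increases $\Psi$.

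*A cycle.* Condition on everything up to the end of step 1. By Assumption 3.1, this fixes $A_i$ and $P_i$, as well as $M$ and $t$. Step 1 has used at most $t\ell+2$ products. By (3.3) and Proposition 5.4, the expected number used in step 2 is at most

$$\frac t\tau\cdot\frac{4tL}{\gamma}\le\frac{44KL}{\gamma\tau}\,t\le\gamma t\ell .$$

A correction increases $\nu$ by one. By (5.2), it therefore changes $\Psi$ by at most $-\eta\log(t/c)$ in expectation. It takes place with probability $t/\tau$. If $w$ is the number of products in the cycle and $\Delta\Psi$ is the change of $\Psi$, then

$$\mathbb E\,[\,w+\mu\Delta\Psi\,]\le(1+\gamma)\ell\,\big(t-t\log(t/c)\big)+2. \tag{6.2}$$

For every $t>0$ we have $t-t\log(t/c)\le c$. So the right side of (6.2) is at most $e^{8\gamma}\kappa(P_iA_i)\ell+2$. If (2.1) was not met in the cycle, then $t\ge10K$, and

$$t-t\log(t/c)\le t\,(2-\log10)\le-3 .$$

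In that case the right side of (6.2) is negative, because $\ell\ge1$.

Each system has at most one cycle in which (2.1) is met. Sum the preceding estimates over the first $J$ cycles, or over all cycles if there are fewer, and use $\Psi\ge0$. This gives (6.1) for the products used so far, with the sums restricted to the systems already started.

Since $\kappa(P_iA_i)\le K$ and $d(P_{i-1},P_i)\le2n\Lambda$, the resulting bound is finite uniformly in $J$. Every unsuccessful cycle uses at least one product, so the algorithm terminates almost surely. Letting $J\to\infty$ proves (6.1). The accuracy follows from (2.1), and the last assertion from $d(I,P_1)\le h\Lambda$. ∎

Up to the factor $e^{8\gamma}$, the first sum in (6.1) is the bound (2.2) for a user who is given the $P_i$ at no cost. It involves the individual condition numbers, so an overestimate of $K$ affects only $\Gamma$. The second sum measures how far a good preconditioner has to move. The matrices themselves may change arbitrarily, including in their inertia.

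The next result removes the definiteness of the benchmark and the symmetry of the systems.

**Corollary 6.2.** *Let $S_1,S_2$ be fixed matrices satisfying all the hypotheses of Proposition 4.1. Suppose that the $A_i$ are symmetric and nonsingular, depend only on earlier computations (as do the $b_i$), and satisfy $\kappa_2(S_1A_iS_2)\le K$. Then*

$$\mathbb E\,W\le\mathbb E\sum_{i=1}^N\big(e^{8\gamma}\kappa_2(S_1A_iS_2)\,\ell+2\big)+\Gamma h\Lambda .$$

*The same bound holds for nonsymmetric $A_i$ if the algorithm is applied to*

$$\begin{bmatrix}0&A_i\\A_i^T&0\end{bmatrix}\begin{bmatrix}y\\x\end{bmatrix}=\begin{bmatrix}b_i\\0\end{bmatrix}. \tag{6.3}$$

*In that case $n$ is replaced by $2n$ in (3.1) and in the alternative $h\ge n$, and each product consists of one product with $A_i$ and one with $A_i^T$.*

*Proof.* In the symmetric case, combine Theorem 6.1 and Proposition 4.1. For (6.3), take $P=S_1^TS_1\oplus S_2S_2^T$, which belongs to $\mathcal P(h,\Lambda)$. The eigenvalues of the preconditioned matrix are the singular values of $S_1A_iS_2$ and their negatives. ∎

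*Remark* 6.3. Theorem 6.1 also tolerates outliers, such as the small eigenvalues of a nearly singular Hessian. Fix $P\in\mathcal P(h/2,\Lambda/2)$. Suppose that all but $h_i\le h/2$ eigenvalues of $PA_i$ have modulus in an interval $[\alpha_i,K\alpha_i]$, and that the other moduli are within a factor $e^{\Lambda/2}$ of it.

Let $Y_i\in\mathcal P(h_i,\Lambda/2)$ be the function of $P^{1/2}A_iP^{1/2}$ that rescales each outlying modulus to the nearest endpoint. Then $P_i=P^{1/2}Y_iP^{1/2}$ satisfies Assumption 3.1, and $d(P,P_i)\le h_i\Lambda/2$. By the triangle inequality, the second term of (6.1) is at most $\Gamma\Lambda(h+\sum_ih_i)$.

### 6.1. Optimality of the additive term.

The order $\kappa\log(1/\varepsilon)$ is necessary in the worst case for one symmetric indefinite system, even for randomized methods [7, 22]. We now show that a further cost of order $hK$ is unavoidable when the preconditioner is unknown. The proof conditions a Gaussian matrix on the observed products, in the manner of [5].

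**Theorem 6.4.** *There is an absolute constant $h_0$ with the following property. Let $h\ge h_0$ and $K\ge1$, and set*

$$m=\lceil hK/72\rceil,\qquad n=2m,\qquad\Lambda=3\log m,\qquad\varepsilon=m^{-3}.$$

*Consider the symmetric nonsingular matrices $A$ of order $n$ such that $\kappa(PA)\le K$ for some $P\in\mathcal P(h,\Lambda)$. Suppose that a randomized algorithm uses at most $p$ products and, for each such $A$, returns $x$ with $\|Ax-e_1\|\le\varepsilon$ with probability at least $1/2$. Then $p\ge hK/144-1$.*

*Proof.* Let $G$ be an $m\times m$ matrix of independent standard Gaussian entries, with rows $g_1,\dots,g_m$, and let

$$A=\begin{bmatrix}0&G\\G^T&0\end{bmatrix}.$$

We first show that $A$ belongs to the stated class with probability at least $1/2$. Let $\theta=3\sqrt m/K$, and let $Z$ be the number of singular values of $G$ below $\theta$. Put $j=\lceil\theta\sqrt m\rceil+1$. If $j<m$, let $G'$ be obtained by deleting $j$ rows of $G$. Interlacing and the mean of an inverse Wishart matrix give

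$$\mathbb E\,Z\le j+\theta^2\,\mathbb E\operatorname{tr}(G'G'^T)^{-1}=j+\theta^2\frac{m-j}{j-1}\le\frac{6m}{K}+2 .$$

If $j\ge m$, the final bound follows from $Z\le m\le j$. Hence $2Z\le36m/K+12\le h$ with probability at least $2/3$, provided that $h\ge96$.

With probability tending to one as $m\to\infty$, all singular values of $G$ lie in $[m^{-2},3\sqrt m]$. When both events occur and $m\ge9$, the matrix function $P=\max\{1,\theta|A|^{-1}\}$ belongs to $\mathcal P(h,\Lambda)$ and gives $\kappa(PA)\le K$. For $h_0$ large, the algorithm therefore succeeds on the random matrix $A$ with probability at least $1/4$.

Now suppose that $2(p+1)<m$. Fix the random choices of the algorithm, and treat its output as one more query. Each query reveals a pair $Gv$, $G^Ty$. Let $\mathcal V$ and $\mathcal Y$ be the spans of the vectors $v$ and $y$ used. Success implies the event

$$\mathcal S=\{\|Gx'-e_1\|\le\varepsilon\},$$

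where $x'\in\mathcal V$ is the second block of the output. This event is determined by the answers.

Each answer consists of linear measurements of $G$ chosen as a function of the earlier answers. By induction, conditionally on all answers, the block of $G$ from $\mathcal V^\perp$ to $\mathcal Y^\perp$ is still standard Gaussian, and the remaining blocks are known.

Choose a unit vector $v$ orthogonal to $\mathcal V+G^T\mathcal Y$, as a function of the answers. This is possible because $2(p+1)<m$. Conditionally, $Gv$ is a standard Gaussian vector in $\mathcal Y^\perp$, independent of $G(I-vv^T)$. Let $z$ be a unit vector orthogonal to the range of $G(I-vv^T)$, chosen as a function of that matrix. Then $G^Tz=(z^TGv)v$.

Given the answers and $G(I-vv^T)$, the variable $z^TGv$ is a centered Gaussian with variance at most one. For $s=\varepsilon\sqrt m\le1$, we thus have $\|G^Tz\|\le s$ with conditional probability at least $s/2$. Since $x'\perp v$, we also have $z^TGx'=0$, and so $|z_1|\le\varepsilon$ on $\mathcal S$. Consequently,

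$$\frac s2\Pr(\mathcal S)\le\Pr\big(\exists z:\ \|z\|=1,\ \|G^Tz\|\le s,\ |z_1|\le\varepsilon\big). \tag{6.4}$$

Any such $z$ has a coordinate $l\ge2$ with $|z_l|\ge m^{-1/2}$. The row $g_l$ is then within distance $\sqrt m\,(s+\varepsilon\|g_1\|)$ of the span of the $m-2$ rows other than $g_1$ and $g_l$. For fixed $l$, the square of the distance to that span is a $\chi^2$ variable with two degrees of freedom, independent of $g_1$. Its density is at most $1/2$. By a union bound, the right side of (6.4) is at most

$$\frac{m^2}{2}\,\mathbb E\big(s+\varepsilon\|g_1\|\big)^2\le m^2(s^2+\varepsilon^2m)=2m^2s^2 .$$

Hence $\Pr(\mathcal S)\le4m^2s=4/\sqrt m$, which is less than $1/4$ for $h_0$ large. This contradiction shows that $p\ge m/2-1$. ∎

For these parameters and fixed $\gamma$, the first term of (6.1) is $O(K\log(hK))$ and the second is $O(hK\log^4(hK))$. Thus, when $h$ is large compared with $\log K$, the additive term is necessary and is sharp up to the factor $\log^4(hK)$.

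## 7. Conclusions.

We have shown that a limited-memory positive definite preconditioner can be learned along a sequence of indefinite systems from products alone. Under Assumption 3.1, the main features of the method are as follows: (i) its expected cost approaches the condition-number bound of the best low-rank preconditioner in a given range, within any prescribed factor greater than one; (ii) it competes with indefinite and two-sided preconditioners, measured by singular values; (iii) it follows a changing benchmark at a cost proportional to the distance moved; (iv) the number of stored vectors is bounded independently of $n$ and $N$; (v) the cost of learning is worst-case optimal up to logarithmic factors.

The result has limits. The benchmark is the bound (2.2), so it gives no credit for a definite, lopsided, or clustered spectrum. The analysis assumes exact arithmetic. The constants in (3.1) were chosen for the proof and are too large for direct use, and we report no numerical experiments. It remains open whether the same guarantee can be obtained from the Krylov spaces of the right-hand sides alone, without random probes.
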